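\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[top=2.5cm, bottom=2.2cm, left=2.8cm, right=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Bud}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}
\title{What does it cost to replace a conditional Wasserstein metric by a network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center} Abstract \end{center}
A probability measure $\mu$ on $\R^d$ induces the conditional Wasserstein metric $W_p(x,y\|\mu)$, which Wolansky used to convexify the mailing Gilbert problem of exponent $\sigma=1/p$. We ask for the budget of the cheapest network that joins any two of $N$ given points by a single orbit of cost at most $W_p^p(x,y\|\mu)$. In every dimension $d\geq 2$ the worst case is of order $\log N$ if $\sigma\geq 1/2$, but of order $\log N/\log\log N$ if $\sigma<1/2$. The smaller bound holds for every $\sigma$ if the points lie in a set of Assouad dimension less than two. This also gives the exact order of the largest ratio between the Gilbert cost and its convexification. The proof rests on a quantitative flatness theorem for arbitrary measures.

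\section{Introduction}
In branched transport, carrying a flux $w$ over a unit length costs $w^\sigma$, where $0<\sigma<1$. Particles gain by travelling together, so the optimal motion takes place on a network. The model is due to Gilbert \cite{Gil}, and was extended to general measures by Xia \cite{Xia}. In its mailing version \cite{BCM} the destination of each particle is prescribed. In computer science this is a case of buy-at-bulk network design, for which tree embeddings give an $O(\log N)$ approximation on $N$ terminals \cite{AwAz, FRT}.

One way to deal with the lack of convexity is to regard each commodity as a separate material and to relax the problem to vector valued currents \cite{MM, BOO, CMMPT}. Such relaxations provide calibrations and numerical schemes, but their minimizers need not be admissible networks \cite{BOO}.

Another way was proposed by Wolansky \cite{Wol}. He rewrites the mailing problem as the distribution of a unit budget over a network, where an investment $s$ per unit length reduces the cost of travel to $s^{1-p}$ per unit length, $p=1/\sigma$. He then allows the budget to be any probability measure $\mu$. The cost of travel from $x$ to $y$ becomes $W_p^p(x,y\|\mu)$, which is convex in $\mu$. On a graph this is the $p$-resistance (see \cite{KK}).

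A traveller in the medium $\mu$ may split into many streams, while a traveller in Gilbert's model follows one orbit. We ask how much the budget must grow in order to build one network that serves {\em every} pair among $N$ points as well as $\mu$ does. Suppose the points lie in a set of dimension $\alpha$, where $\alpha=d$ means no restriction, and let $\kappa=\min(\alpha,1/(1-\sigma))$. We show (Theorem \ref{main}) that the answer is of order
$$ 1 \ \ \text{if } \kappa<1, \qquad \frac{\log N}{\log\log N} \ \ \text{if } 1<\kappa<2, \qquad \log N \ \ \text{if } \kappa\geq 2 . $$
The largest ratio between the Gilbert cost and its convexification has the order of the same quantity raised to the power $1-\sigma$.

The bound $O(\log N)$ and the examples follow familiar patterns. The former invests one copy of $\mu$ at each dyadic scale. The example for $1<\kappa<2$ is a flattened diamond graph, in the spirit of the lower bound of Alon and Azar \cite{AlAz} for on-line Steiner trees. Our main contribution is the matching upper bound (Proposition \ref{upper}). It shows that the loss of $\log\log N$ in this example is forced by Euclidean geometry, so that the order really changes at $\sigma=1/2$.

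The tool is Theorem \ref{flat}. In most dyadic cubes, an arbitrary measure is almost invariant along some subspace and almost insulating across it. Qualitative statements of this kind belong to the theory of tangent spaces to a measure \cite{BBS, FM, AM}. We need polynomial bounds, with no doubling or Poincar\'e assumption. We obtain them from the subadditive cell energy of homogenization theory \cite{DM, AS}, combined with Cheeger's principle that a bounded monotone quantity is nearly constant at most scales \cite{Ch}.

\section{Formulation of the problem}
Fix $d\geq 2$ and $0<\sigma<1$. Let $p=1/\sigma$ and $q=1/(1-\sigma)$, so that $q(p-1)=p$ and $(p-1)(q-1)=1$. Balls are open. For a finite Borel measure $\mu$ on $\R^d$ we write $|\mu|$ for its mass and $E_\mu(\phi)=\int|\nabla\phi|^q d\mu$. For a probability measure $\mu$ and $x\neq y$ we take the dual formula of \cite{Wol} as the definition of the conditional Wasserstein metric:
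\begin{equation}\label{R}
R(x,y):=W_p^p(x,y\|\mu)=\sup\left\{E_\mu(\phi)^{1-p}\ ;\ \phi\in C^1(\R^d),\ \phi(x)=1,\ \phi(y)=0\right\},
\end{equation}
where $0^{1-p}=\infty$. An affine $\phi$ shows that $R(x,y)\geq|x-y|^p$.

A {\em network} is a finite family of segments $e$ with densities $s(e)>0$. Its {\em budget} is $\sum_e s(e)|e|$. An {\em orbit} $o$ is a chain of these segments, and its {\em cost} is $\sum_{e\in o}|e|s(e)^{1-p}$. Segments may overlap, since merging them and adding their densities preserves the budget and lowers all costs.

\begin{problem}\label{P1}
Given a probability measure $\mu$ and a finite set $X\subset\R^d$, find the infimum $\Bud(\mu,X)$ of the budgets of networks in which any distinct $x,y\in X$ with $R(x,y)<\infty$ are joined by an orbit of cost at most $R(x,y)$.
\end{problem}

A {\em plan} on $X$ is a nonzero function $\pi\geq0$ on the pairs of distinct points of $X$. Choose a polygonal arc $o(x,y)$ from $x$ to $y$ for each pair, and let $w(z)=\sum_{o(x,y)\ni z}\pi(x,y)$. The mailing cost and its convexification are
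$$ G(\pi)=\inf_{o}\int w^\sigma d\mathcal{H}^1, \qquad H(\pi)=\inf_{|\mu|=1}\Big(\sum_{x,y}\pi(x,y)W_p^p(x,y\|\mu)\Big)^{1/p}. $$
As in \cite{BCM}, and unlike \cite{Wol}, the union of the arcs may contain cycles. The ratio $G/H$ does not depend on the total mass of $\pi$, which we do not normalize.

Let $0<\alpha\leq d$. We call $X$ {\em $\alpha$-homogeneous} if, for all $0<r\leq r'$, its intersection with any ball of radius $r'$ can be covered by $C_0(r'/r)^\alpha$ balls of radius $r$. Here $C_0$ is any fixed constant which is large enough in terms of $d$. In particular, every set is $d$-homogeneous and every subset of a plane is $2$-homogeneous. Below, the positive constants $c,C$ depend only on $d,\sigma,\alpha,C_0$.

\begin{problem}\label{P2}
For $N\geq16$, find the orders of
$$\Bud(N)=\sup_{X,\mu}\Bud(\mu,X) \qquad\text{and}\qquad \Gamma(N)=\sup_{X,\pi}\frac{G(\pi)}{H(\pi)},$$
where $X$ runs over the $\alpha$-homogeneous sets of at most $N$ points.
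\end{problem}

The first lemma is the budget reformulation of \cite{Wol}, in the form we need.

\begin{lemma}\label{compare}
$1\leq\Gamma(N)^q\leq\Bud(N)$.
\end{lemma}
\begin{proof}
Given arcs with $g=\int w^\sigma d\mathcal H^1$, let $s=w^\sigma/g$ and $\mu=s\mathcal H^1$. By H\"older's inequality, $R(x,y)\leq\int_{o(x,y)}s^{1-p}d\mathcal H^1$. Hence $\sum\pi R\leq\int_{\{w>0\}} ws^{1-p}d\mathcal H^1=g^p$, so $H\leq G$.

Conversely, let $\sum\pi R<\infty$ and take a network as in Problem \ref{P1}. If $w(e)$ is the total weight of the orbits that use $e$, then
$$ G\leq\sum_e w(e)^\sigma|e|\leq\Big(\sum_e w(e)s(e)^{1-p}|e|\Big)^{1/p}\Big(\sum_e s(e)|e|\Big)^{1/q}. $$
The first factor is at most $(\sum\pi R)^{1/p}$.
\end{proof}

We also use the series law for resistances.

\begin{lemma}\label{series}
Let $\phi_k\in C^1$ be countably many functions with $\phi_k(x)=1$ and $\phi_k(y)=0$. If at each point at most $M$ of their gradients are nonzero, then $\sum_kE_\mu(\phi_k)^{1-p}\leq MR(x,y)$.
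\end{lemma}
\begin{proof}
We may assume that the family is finite and that $R(x,y)<\infty$. Let $a_k=E_\mu(\phi_k)^{1-p}$, $a=\sum a_k$ and $\phi=a^{-1}\sum a_k\phi_k$. Since $a_k^qE_\mu(\phi_k)=a_k$, we get $E_\mu(\phi)\leq M^{q-1}a^{1-q}$. Thus $R(x,y)\geq a/M$.
\end{proof}

\section{Flat cubes of a measure}
We use the $2^d$ shifted dyadic grids indexed by $u\in\{0,\frac13\}^d$. The cubes of generation $j$ in such a grid are $2^{-j}([0,1)^d+k+(-1)^ju)$, $k\in\Z^d$. Each grid is nested. By the well known one-third trick, for any $x$ and any $L\in2^\Z$ some cube of side $L$ in one of the grids contains $B(x,L/6)$. Indeed, in each coordinate the two possible sets of endpoints are $L/3$ apart.

In this section $\mu$ is any finite Borel measure. A cube $Q$ of side $L$ is {\em $\eps$-flat} if there is a linear subspace $V\subset\R^d$ with the following two properties, where $P$ is the orthogonal projection onto $V^\perp$.
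\begin{itemize}
\item[(F1)] $\left|\int v\cdot\nabla\psi\,d\mu\right|\leq\eps L|v|\,\|D^2\psi\|_\infty\,\mu(Q)$ for all $v\in V$ and $\psi\in C^2_c(\operatorname{int}Q)$.
\item[(F2)] There is $\Phi\in C^1(\R^d;\R^d)$ with $|\Phi(z)-Pz|\leq\eps L$ for all $z$ and $\int_Q|D\Phi|^qd\mu\leq\eps^q\mu(Q)$.
\end{itemize}

\begin{theorem}\label{flat}
There is $C_1=C_1(d,q)$ such that, for every $\mu$ and every $0<\eps<1/2$, the cubes which are not $\eps$-flat satisfy
$$\sum\mu(Q)\leq\eps^{-C_1}|\mu| ,$$
the sum being taken over all generations of all the grids.
\end{theorem}
\begin{proof}
It is enough to treat one grid. Cubes of zero mass are flat, and we ignore them. By H\"older's inequality (F2) becomes stronger as $q$ grows, so we may assume $q\geq2$. We denote by $\langle\cdot\rangle_Q$ the $\mu$-average over $Q$.

{\em Step 1: the cell problem.} Let $\mathcal G_Q$ be the closure of $\{\nabla\psi;\ \psi\in C^1_c(\operatorname{int}Q)\}$ in $L^q(Q,\mu;\R^d)$. For $\xi\in\R^d$ let $F_Q^\xi$ minimize $\langle|F|^q\rangle_Q$ over $F\in\xi+\mathcal G_Q$. Set
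$$ a_Q(\xi)=\langle|F_Q^\xi|^q\rangle_Q,\qquad J_Q^\xi=|F_Q^\xi|^{q-2}F_Q^\xi,\qquad v_Q(\xi)=\langle J_Q^\xi\rangle_Q . $$
The Euler equation is $\langle J^\xi_Q\cdot g\rangle_Q=0$ for $g\in\mathcal G_Q$. Hence
$$ v_Q(\xi)\cdot\xi=a_Q(\xi)\leq|\xi|^q,\qquad |v_Q(\xi)|\leq\langle|J_Q^\xi|\rangle_Q\leq|\xi|^{q-1}. $$
For $|\xi|=1$ and $|h|\leq1$ we also have
\begin{equation}\label{taylor}
0\leq a_Q(\xi+h)-a_Q(\xi)-q\,v_Q(\xi)\cdot h\leq C|h|^2 .
\end{equation}
The left inequality follows from convexity and the Euler equation. The right one follows from Taylor's formula for the competitor $F_Q^\xi+h$.

Let $F_j^\xi,J_j^\xi,a_j(\xi),v_j(\xi)$ be the functions on $\R^d$ that agree with these objects on each cube of generation $j$. If $Q$ has generation $j$ and $k>j$, then the restriction of $F_k^\xi-F_j^\xi$ to $Q$ lies in $\mathcal G_Q$. For $q\geq 2$ we have $|B|^q\geq|A|^q+q|A|^{q-2}A\cdot(B-A)+c|B-A|^q$. Together with the Euler equation this gives
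\begin{equation}\label{mono1}
c\,\langle|F_k^\xi-F_j^\xi|^q\rangle_Q\leq\langle a_k(\xi)\rangle_Q-a_Q(\xi).
\end{equation}
In particular $\langle a_k(\xi)\rangle_Q\geq a_Q(\xi)\geq0$, and therefore
\begin{equation}\label{mono2}
\langle(a_k(\xi)-a_Q(\xi))^2\rangle_Q\leq\langle a_k(\xi)^2\rangle_Q-a_Q(\xi)^2 .
\end{equation}

{\em Step 2: selection of the cubes.} Let $\tau=2^{-i}$, where $i\geq1$ is chosen at the end. Let $\Xi_0$ be a maximal $\tau$-separated subset of the unit sphere. Let $\Xi$ consist of $\Xi_0$ and its translates by $\tau$ in the $d$ coordinate directions. The functions
$$ U_j=\sum_{\xi\in\Xi}\left(a_j(\xi)+a_j(\xi)^2\right) $$
take values in $[0,C\tau^{-d}]$. For $Q$ of generation $j$ put $\Delta_Q=\langle U_{j+i}-U_j\rangle_Q\geq0$. By telescoping, $\sum_Q\Delta_Q\,\mu(Q)\leq Ci\tau^{-d}|\mu|$. Thus
\begin{equation}\label{packing}
\sum_{\Delta_Q>\tau^{2q}}\mu(Q)\leq Ci\,\tau^{-d-2q}|\mu| .
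\end{equation}
Fix now a cube $Q$ of generation $j$ and side $L$ with $\Delta_Q\leq\tau^{2q}$, and let $k=j+i$. We show that $Q$ is flat.

{\em Step 3: invariance.} By (\ref{mono1}) and (\ref{mono2}), for all $\xi\in\Xi$,
\begin{equation}\label{close}
\langle|F_k^\xi-F_j^\xi|^q\rangle_Q^{1/q}\leq C\tau,\qquad\langle|a_k(\xi)-a_Q(\xi)|\rangle_Q\leq\tau^2 .
\end{equation}
Let $\xi\in\Xi_0$. Since $|J_k^\xi-J_j^\xi|\leq C(|F_k^\xi|+|F_j^\xi|)^{q-2}|F_k^\xi-F_j^\xi|$, the first bound and H\"older's inequality give $\langle|J_k^\xi-J_j^\xi|\rangle_Q\leq C\tau$. By (\ref{taylor}), in every cube the coordinates of $qv(\xi)$ are within $C\tau$ of the difference quotients of $a$ with step $\tau$. So the second bound gives $\langle|v_k(\xi)-v_Q(\xi)|\rangle_Q\leq C\tau$.

Let $\psi\in C_c^2(\operatorname{int}Q)$, so that $\|\nabla\psi\|_\infty\leq CL\|D^2\psi\|_\infty$. We integrate against $\nabla\psi\,d\mu$ the identity
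$$ v_Q(\xi)=\big(v_Q(\xi)-v_k(\xi)\big)+\big(v_k(\xi)-J_k^\xi\big)+\big(J_k^\xi-J_j^\xi\big)+J_j^\xi . $$
The first and third terms have just been estimated. The last one contributes zero by the Euler equation. The second has average size at most $2$, and it has mean zero on each cube of generation $k$, where $\nabla\psi$ oscillates by at most $C\tau L\|D^2\psi\|_\infty$. We obtain
\begin{equation}\label{inv}
\Big|\int v_Q(\xi)\cdot\nabla\psi\,d\mu\Big|\leq C\tau L\|D^2\psi\|_\infty\,\mu(Q),\qquad\xi\in\Xi_0 .
\end{equation}

Let $0<\lambda<1$ and start with $V=\{0\}$. As long as some $v_Q(\xi)$, $\xi\in\Xi_0$, is at distance at least $\lambda$ from $V$, add it to $V$. This stops after at most $d$ steps. By Cramer's rule, a unit vector of $V$ is a combination of the chosen vectors with coefficients at most $\lambda^{-d}$ in absolute value. So (\ref{inv}) gives (F1) with $C\tau\lambda^{-d}$ in place of $\eps$.

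{\em Step 4: insulation.} Let $\zeta\in V^\perp$ be a unit vector, and take $\xi\in\Xi_0$ with $|\xi-\zeta|\leq\tau$. Then $a_Q(\xi)=v_Q(\xi)\cdot\xi\leq\lambda+\tau$. By (\ref{close}) and (\ref{taylor}), $\langle a_k(\zeta)\rangle_Q\leq\lambda+C\tau$. So we can choose $\psi_{Q'}\in C_c^1(\operatorname{int}Q')$, for the cubes $Q'\subset Q$ of generation $k$, such that $\phi_\zeta(z)=\zeta\cdot z+\sum\psi_{Q'}(z)$ satisfies
$$\langle|\nabla\phi_\zeta|^q\rangle_Q\leq\lambda+C\tau .$$
On each $Q'$ replace $\phi_\zeta$ by $T\circ\phi_\zeta$, where $T\in C^1(\R)$ has $0\leq T'\leq1$, is the identity on the interval $\zeta\cdot\overline{Q'}$, and takes values within $\tau L$ of this interval. This changes nothing near $\partial Q'$ and does not increase the gradient. Now $|\phi_\zeta(z)-\zeta\cdot z|\leq C\tau L$ everywhere.

Let $\Phi=\sum\phi_\zeta\,\zeta$, summed over an orthonormal basis of $V^\perp$. Then $|\Phi-P|\leq C\tau L$ and $\langle|D\Phi|^q\rangle_Q\leq C(\lambda+\tau)$.

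Finally take $\lambda=c\eps^q$ with $c$ small, and let $\tau$ be the largest power of $2$ below $c\eps\lambda^d$. Then $Q$ is $\eps$-flat, and (\ref{packing}) gives the theorem.
\end{proof}

From now on we fix $\chi\in C_c^2(B(0,2))$ with $0\leq\chi\leq1$ and $\chi=1$ on $B(0,1)$.

\begin{lemma}\label{local}
Let $\delta>0$ be small enough in terms of $d$, and set $\eta=\delta^{4d+1}$, $\eps=\delta^{15}\eta$. Let $Q$ be an $\eps$-flat cube of side $16\ell$ and let $B(x,\ell)\subset Q$. Put
$$m(x,r)=\mu(B(x,r))+\eta\,\mu(Q).$$
\begin{itemize}
\item[(i)] If $z,z'\in x+V$ are within $\ell/2$ of $x$ and $\delta^6\ell\leq t\leq\ell/4$, then
$$\mu(B(z,t))\leq\mu(B(z',2t))+\delta^2\eta\,\mu(Q).$$
\item[(ii)] If $\dim V\geq2$ and $\delta^5\ell\leq t\leq r\leq\ell/2$, then
$$\mu(B(x,t))\leq C(t/r)^2\mu(B(x,r))+\delta^2\eta\,\mu(Q).$$
\item[(iii)] If $\dim V\leq1$ and $\delta^4\ell\leq t\leq r\leq h\leq\ell/2$, then there is $\phi\in C^1$ which equals $1$ on $B(x,t/32)$, vanishes outside the tube $\{|z-x|<h,\ |P(z-x)|<t/4\}$, and satisfies
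$$E_\mu(\phi)\leq C(r/h)^{q-1}r^{-q}\,m(x,r).$$
\end{itemize}
\end{lemma}
\begin{proof}
(i) Move the center of the bump $\chi((\cdot-z)/t)$ along the segment from $z$ to $z'$. Its support stays in $B(x,\ell)$. By (F1) its integral changes by at most $C\eps(\ell/t)^2\mu(Q)\leq C\delta^3\eta\,\mu(Q)$.

(ii) We may assume $t\leq r/8$. Then $B(x,r)$ contains at least $c(r/t)^2$ disjoint balls of radius $2t$ centered on $x+V$. Apply (i) to the one of least mass.

(iii) Let
$$\phi(z)=\chi\Big(\frac{2(z-x)}{h}\Big)\,\chi\Big(\frac{16(\Phi(z)-Px)}{t}\Big).$$
Since $|\Phi-P|\leq16\eps\ell\leq t/32$, this function has the stated values. On the tube, $|\nabla\phi|\leq C/h+C|D\Phi|/t$. The tube is covered by $Ch/r$ balls of radius $r/2$ centered on $x+V$ within $h$ of $x$. By (i), each of them has mass at most $m(x,r)$. Hence
$$E_\mu(\phi)\leq Ch^{1-q}r^{-1}m(x,r)+C(\eps/t)^q\mu(Q).$$
The last term is absorbed by the first, because $(\eps/t)^q\leq\eta\ell^{-q}\leq\eta h^{1-q}r^{-1}$.
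\end{proof}

\section{Construction of the network}
Let $\mu$ be a probability measure and let $X$ be an $\alpha$-homogeneous set of at most $N$ points. A {\em scale} is a number in $2^\Z$. We shall invest a finite measure $\nu_r$ at each scale $r$, and we write
$$\omega(z,r)=r^p\,\nu_r(B(z,3r))^{1-p}.$$
Given distinct $x,y\in X$, let $\rho$ be the scale with $\rho/2<|x-y|\leq\rho$. For a scale $t\leq\rho$ let $z_k=x+k(t/\rho)(y-x)$ and
$$\Omega_t(x,y)=\sum_{r<t}\big(\omega(x,r)+\omega(y,r)\big)+\sum_{0\leq k<\rho/t}\omega(z_k,t).$$
This is the cost of climbing from $x$ to the scale $t$, moving straight at that scale, and descending to $y$.

\begin{lemma}\label{roads}
Suppose that for any distinct $x,y\in X$ there is a scale $t\leq\rho$ with $\Omega_t(x,y)\leq CR(x,y)$. Then $\Bud(\mu,X)\leq C'(1+\sum_r|\nu_r|)$, where $C'$ depends only on $C,d,\sigma$.
\end{lemma}
\begin{proof}
For each scale $r$ and each ordered pair $u,u'\in r\Z^d$ with $0<|u-u'|\leq2\sqrt d\,r$, take the segment $[u,u']$ with density $r^{-1}\nu_r(B(u,(3+\sqrt d)r))$. By bounded overlap, the budget at scale $r$ is at most $C|\nu_r|$.

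Let $[z]_r$ be a point of $r\Z^d$ nearest to $z$. Consider a step from $[z]_r$ to $[z]_{2r}$, or from $[z]_r$ to $[z']_r$ with $|z-z'|\leq r$. It is either trivial or one of our segments, and it costs at most $2\sqrt d\,\omega(z,r)$. So, for any scale $r_0\leq t$, the chain
$$[x]_{r_0},\ [x]_{2r_0},\dots,[x]_t,\ [z_1]_t,\ [z_2]_t,\dots,[y]_t,\ [y]_{t/2},\dots,[y]_{r_0}$$
costs at most $C\Omega_t(x,y)$. Choose $r_0$ below all the scales $t$ in use, and so small that $\sqrt d\,r_0$ is less than $1/N$ and less than every $|x-y|^p$. Join each $x\in X$ to $[x]_{r_0}$ with density $1$. This adds at most $1$ to the budget and at most $2R(x,y)$ to the cost of each orbit.

Keep only the segments used by pairs with $R(x,y)<\infty$. There are finitely many, and their densities are positive. Multiplying all densities by a constant reduces the costs from $CR(x,y)$ to $R(x,y)$.
\end{proof}

The distances in $X$ may occupy arbitrarily many scales. The next lemma splits $\mu$ into parts, each of which is responsible for $O(\log(N/\delta))$ scales.

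\begin{lemma}\label{split}
Let $0<\delta\leq2^{-6}$, and let $K$ be the least integer with $\Lambda:=2^K\geq4\sqrt d\,N\delta^{-7}$. For a scale $\ell$ define $n(\ell)\in\Z$ by $\Lambda^{n(\ell)}<\ell\leq\Lambda^{n(\ell)+1}$. There are measures $\mu_n$ with $\sum_n|\mu_n|\leq3$ and $C^1$ maps $\Psi_n:\R^d\to\R^d$ such that, for $n=n(\ell)$,
$$\sup_z|\Psi_n(z)-z|\leq\delta^7\ell\qquad\text{and}\qquad E_\mu(\phi\circ\Psi_n)\leq E_{\mu_n}(\phi)$$
whenever $\phi\in C^1$ vanishes outside $B(x,\ell)$ for some $x\in X$.
\end{lemma}
\begin{proof}
For $1\leq i\leq d$ let $g_i:\R\to[0,1]$ be continuous, equal to $1$ within $\Lambda^{n-1}$ of the $i$-th coordinates of the points of $X$, and equal to $0$ beyond twice that distance. Define $\Psi_n(z)_i=z_i-\int_{-\infty}^{z_i}g_i$. This map is $1$-Lipschitz and moves points by at most $4\sqrt d\,N\Lambda^{n-1}\leq\delta^7\ell$. Its derivative vanishes where $\dist(z,X)\leq\Lambda^{n-1}$.

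Hence $\nabla(\phi\circ\Psi_n)$ vanishes outside $S_n=\{\Lambda^{n-1}<\dist(\cdot,X)\leq\Lambda^{n+2}\}$. Let $\mu_n$ be the image under $\Psi_n$ of the restriction of $\mu$ to $S_n$. Each point lies in at most three of the sets $S_n$.
\end{proof}

\begin{proposition}\label{easy}
We always have $\Bud(N)\leq C\log N$. If $\alpha<1$ then $\Bud(N)\leq C$.
\end{proposition}
\begin{proof}
In both cases we find, for each $x\in X$ and each scale $r$, a function $\phi_r\in C^1$ such that
\begin{equation}\label{typeA}
\phi_r=1\text{ on }B(x,r/16),\qquad\phi_r=0\text{ outside }B(x,r/2),\qquad\omega(x,r)\leq CE_\mu(\phi_r)^{1-p}.
\end{equation}
For $r\leq\rho$ these functions vanish at $y$, and at most four of their gradients are nonzero at any point. Lemma \ref{series}, applied at $x$ and at $y$, then gives $\Omega_\rho(x,y)\leq CR(x,y)$. So Lemma \ref{roads} applies.

For the first claim take $\delta=2^{-6}$ in Lemma \ref{split}, and set $\nu_r=\mu_{n(r)}$ and $\phi_r=\chi(8(\Psi_{n(r)}-x)/r)$. Then $E_\mu(\phi_r)\leq Cr^{-q}\nu_r(B(x,r))$, which gives (\ref{typeA}). Also $\sum_r|\nu_r|\leq3K\leq C\log N$.

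Now let $\alpha<1$, and fix $0<a\leq1/8$ with $6C_0a^{1-\alpha}<1/8$. Let $\nu_r$ be the restriction of $\mu$ to $\{ar\leq\dist(\cdot,X)\leq r\}$, so that $\sum_r|\nu_r|\leq C$. The distances from $x$ to the points of $X\cap B(x,r)$ lie in $C_0a^{-\alpha}$ intervals of length $2ar$. Hence some $t\in(r/8,r/4)$ differs from all these distances by at least $2ar$. Let $\phi_r$ be radial and fall from $1$ to $0$ on $t\leq|z-x|\leq t+ar$, with slope at most $2/(ar)$. On this shell $\mu$ and $\nu_r$ agree, so (\ref{typeA}) holds again.
\end{proof}

For the main estimate we invest a full copy of the measure only once in every $c\log\log N$ scales. At the other scales we invest a small fraction of it, except in the cubes that are not flat.

\begin{proposition}\label{upper}
If $\kappa=\min(\alpha,q)<2$ then $\Bud(N)\leq C\log N/\log\log N$.
\end{proposition}
\begin{proof}
By Proposition \ref{easy} we may assume that $N$ is large. Let
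$$b=\lfloor c_1\log\log N\rfloor,\qquad\delta=2^{-b},\qquad\gamma=\min(1,\,q-1,\,2-\kappa),\qquad\theta=\delta^{\gamma/2},$$
and let $\eta,\eps$ be as in Lemma \ref{local}. We fix $c_1>0$ so small that $\delta^{-1}$ and $\eps^{-C_1}$ are at most $\sqrt{\log N}$. Take $K,\Lambda,\mu_n,\Psi_n$ from Lemma \ref{split}. Then $K\leq C\log N$.

A cube $Q$ of side $16\ell$ is always considered with the measure $\mu_n$, $n=n(\ell)$. In particular $m(x,r)$ refers to $Q$ and $\mu_n$. We call $Q$ {\em rough} if it is not $\eps$-flat. Otherwise we fix its subspace $V$, and call $Q$ {\em wide} if $\dim V\geq2$ and {\em narrow} if $\dim V\leq1$. Let $\mu_Q$ be the restriction of $\mu_n$ to $Q$, and let $\mathcal L_Q$ be the uniform probability measure on $Q$.

{\em Step 1: the investment.} We define $\nu_r$ as a sum of contributions. Each cube $Q$ of side $16\ell$ contributes to every scale $r\in[\delta^4\ell,\delta\ell]$:
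\begin{itemize}
\item[(I1)] the measure $\theta\mu_Q+\theta|\mu_Q|\mathcal L_Q$;
\item[(I2)] the measure $\mu_Q$, if $Q$ is rough;
\item[(I3)] the restriction of $\mu_Q$ to $\bigcup\{B(x,r);\ x\in X,\ B(x,\ell)\subset Q\}$, if $Q$ is wide and $\alpha<q$.
\end{itemize}
In addition,
\begin{itemize}
\item[(I4)] each $\mu_n$ is contributed to every scale $r\in\delta^\Z$ with $\delta^4\Lambda^n\leq r\leq\Lambda^{n+1}$.
\end{itemize}
The union in (I3) is covered by $C(\ell/r)^\alpha$ balls $B(x,3r)$ with $B(x,\ell)\subset Q$. By Lemma \ref{local}(ii) and $\eta\leq\delta^8$, each has mass at most $C(r/\ell)^2|\mu_Q|$. Since $\alpha=\kappa$ in this case, (I3) has mass at most $C\delta^{2-\kappa}|\mu_Q|\leq C\theta|\mu_Q|$.

Each $n$ corresponds to $K$ values of $\ell$, and each cube contributes to $3b+1$ scales. Applying Theorem \ref{flat} to each $\mu_n$, we get
\begin{equation}\label{budget}
\sum_r|\nu_r|\leq\Big(Cb\,(\theta K+\eps^{-C_1})+\frac Kb+5\Big)\sum_n|\mu_n|\leq C\frac{\log N}{\log\log N},
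\end{equation}
because $b^2\theta\leq C$. It remains to check the hypothesis of Lemma \ref{roads}.

{\em Step 2: a test function for one scale.} Let $Q$ have side $16\ell$, let $x\in X$ with $B(x,\ell)\subset Q$, and let $r\in[\delta^4\ell,\delta\ell]$ be a scale. We define $\phi_r=\phi\circ\Psi_n$, where $\phi$ is chosen as follows.
\begin{itemize}
\item[(a)] If $Q$ is rough, or if $Q$ is wide and $\alpha<q$, let $\phi=\chi(8(\cdot-x)/r)$. By (I2) or (I3), $\nu_r\geq\mu_n$ on $B(x,r)$. So $\phi_r$ satisfies (\ref{typeA}).
\item[(b)] If $Q$ is wide and $q\leq\alpha$, so that $q=\kappa$, let $\phi=\chi(2(\cdot-x)/(\delta r))$. By Lemma \ref{local}(ii), $E_{\mu_n}(\phi)\leq C\delta^{2-q}r^{-q}m(x,r)$. The function $\phi_r$ vanishes outside $B(x,r/2)$.
\item[(c)] If $Q$ is narrow, take $\phi$ from Lemma \ref{local}(iii), with $h=\ell/2$ and any width $t\in[\delta^4\ell,r]$. Then $E_{\mu_n}(\phi)\leq C\delta^{q-1}r^{-q}m(x,r)$. The function $\phi_r$ vanishes where $|P(z-x)|\geq t$.
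\end{itemize}
In cases (b) and (c) we thus have $E_\mu(\phi_r)\leq C\theta^2r^{-q}m(x,r)$, while (I1) gives $\nu_r(B(x,r))\geq c\,\theta\,m(x,r)$. Therefore
\begin{equation}\label{typeB}
\omega(x,r)\leq C\theta^{p-1}E_\mu(\phi_r)^{1-p}\leq\frac Cb\,E_\mu(\phi_r)^{1-p}.
\end{equation}
In these two cases $\phi_r=1$ on $B(x,\delta^6\ell)$ and $\phi_r=0$ outside $B(x,\ell)$. So $\nabla\phi_r$ vanishes outside the shell $\delta^6r\leq|z-x|\leq\delta^{-4}r$, and a point lies in at most $10b+1$ such shells.

Suppose that we have such a function for each $r$ in a set $S$ of scales, and that all of them vanish at $y$. Apply Lemma \ref{series} with $M=4$ to the functions of type (a), and with $M=10b+1$ to the others. By (\ref{typeA}) and (\ref{typeB}),
\begin{equation}\label{climb}
\sum_{r\in S}\omega(x,r)\leq CR(x,y).
\end{equation}

{\em Step 3: orbits that climb.} Fix distinct $x,y\in X$. Let $\ell_0=\rho/\delta$, and let $t$ be the element of $\delta^\Z$ in $(\delta^4\ell_0,\delta^3\ell_0]$. Choose a cube $Q_0$ of side $16\ell_0$ containing $B(x,2\ell_0)$. It also contains $B(y,\ell_0)$.

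For $r<t$ apply Step 2 with $\ell=r/\delta$ and any cube of side $16\ell$ containing $B(x,\ell)$, taking the width $r$ in case (c). Since $\ell<\delta\rho$, we have $\phi_r(y)=0$. By (\ref{climb}), and by the same argument at $y$,
\begin{equation}\label{ends}
\sum_{r<t}\big(\omega(x,r)+\omega(y,r)\big)\leq CR(x,y).
\end{equation}
For $t\leq r\leq\rho$ apply Step 2 with the cube $Q_0$, taking the width $t$ in case (c). These functions vanish at $y$ as well, unless
\begin{equation}\label{aligned}
Q_0\text{ is narrow and }|P(y-x)|<t .
\end{equation}
This condition is symmetric in $x$ and $y$. So if it fails, (\ref{climb}) gives $\Omega_\rho(x,y)\leq CR(x,y)$.

{\em Step 4: orbits that go straight.} Assume (\ref{aligned}), and let $n=n(\ell_0)$. Each $z_k$ is within $t$ of its projection onto $x+V$. By Lemma \ref{local}(i),
$$m(x,t)\leq\mu_n(B(z_k,3t))+2\eta\,\mu_n(Q_0).$$
By (I4) and (I1), $\nu_t\geq\mu_n+\theta\mu_n(Q_0)\mathcal L_{Q_0}$. Also $\theta\mathcal L_{Q_0}(B(z_k,3t))\geq c\,\theta\delta^{4d}\geq c\eta$. Hence $\nu_t(B(z_k,3t))\geq c\,m(x,t)$, and
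$$\sum_{0\leq k<\rho/t}\omega(z_k,t)\leq C\,\frac\rho t\,t^p\,m(x,t)^{1-p}.$$
Now take $\phi$ from Lemma \ref{local}(iii) with $r=t$ and $h=\rho/4$. The function $\phi\circ\Psi_n$ equals $1$ at $x$ and $0$ at $y$. By (\ref{R}),
$$R(x,y)\geq E_{\mu_n}(\phi)^{1-p}\geq c\,\frac\rho t\,t^p\,m(x,t)^{1-p}.$$
Together with (\ref{ends}) this gives $\Omega_t(x,y)\leq CR(x,y)$. Lemma \ref{roads} and (\ref{budget}) complete the proof.
\end{proof}

\section{Lower bounds and the order of the gap}
All our examples lie in a plane of $\R^d$. They have $K$ levels which share one measure $\mu$, so that $H\leq CK^\sigma$. The next lemma shows that a network must pay for the levels separately.

\begin{lemma}\label{levels}
Suppose that for each $k=1,\dots,K$ there are $n_k$ disjoint balls $B(z,r_k)$, and that for each of these balls the pairs which start in $B(z,r_k/2)$ and end outside $B(z,r_k)$ have total weight at least $m_k$. If $m_{k+1}\leq m_k/2$ and $n_kr_km_k^\sigma\geq1/8$, then $G(\pi)\geq cK$.
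\end{lemma}
\begin{proof}
Fix the arcs. For each ball and each $r\in(r_k/2,r_k)$, the sum of $\min(w,m_k)$ over the concentric sphere of radius $r$ is at least $m_k$. Integrating in $r$ and summing over the balls,
$$m_k^{\sigma-1}\int\min(w,m_k)\,d\mathcal H^1\geq\tfrac12n_kr_km_k^\sigma\geq\tfrac1{16}.$$
Now sum over $k$. The terms with $m_k\geq w$ and those with $m_k<w$ are bounded by two geometric series, so $\sum_km_k^{\sigma-1}\min(w,m_k)\leq Cw^\sigma$.
\end{proof}

\begin{proposition}\label{diamond}
If $\alpha>1$ then $\Gamma(N)^q\geq c\log N/\log\log N$.
\end{proposition}
\begin{proof}
Let $K$ be large, $M=32K^2$ and $\ell_k=M^{-k}$. For a word $\beta\in\{0,1\}^K$ set
$$f_\beta=\sum_{j=1}^K\beta_jh_j,\qquad h_j(t)=K^{-1}\dist(t,\ell_{j-1}\Z).$$
Each $f_\beta$ is $1$-Lipschitz, and $\sum_{i>j}h_i\leq\ell_j$. On $\ell_k\Z$ the function $f_\beta$ depends only on $\beta_1,\dots,\beta_k$. Let $\mu$ be the law of $(t,f_\beta(t))$ for independent uniform $t\in[0,1]$ and $\beta$.

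Call $t\in\ell_k\Z$ {\em $k$-good} if $h_j(t)\geq2\ell_j$ for all $j\leq k$. Each $j$ excludes a fraction at most $4K/M=1/(8K)$ of the points modulo $1$. So at least $3/4$ of the intervals $[t,t+\ell_k]\subset[0,1]$, $t\in\ell_k\Z$, have two $k$-good endpoints. For each such interval and each choice of $\beta_1,\dots,\beta_k$, send the weight $m_k=2^{-kp}$ from $(t,f_\beta(t))$ to $(t+\ell_k,f_\beta(t+\ell_k))$. We do this for $k=1,\dots,K$. The number $n_k$ of pairs of level $k$ lies between $\frac34 2^k/\ell_k$ and $2^k/\ell_k$.

Both points $x,y$ of a pair lie on all the graphs with the given first $k$ letters. Averaging over these graphs and using H\"older's inequality, we get
$$|\phi(x)-\phi(y)|\leq\sqrt2\,\ell_k^{1/p}\big(2^kE_\mu(\phi)\big)^{1/q}.$$
So $R(x,y)\leq C\ell_k2^{k(p-1)}$.Each level contributes at most $C$ to $\sum\pi R$, and $H\leq CK^\sigma$.

If $t$ is $k$-good and $\beta,\beta'$ first differ at a letter $j\leq k$, then
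\begin{equation}\label{sep}
|f_\beta(t)-f_{\beta'}(t)|\geq h_j(t)-\sum_{i>j}h_i(t)\geq\ell_j .
\end{equation}
So the starting points of level $k$ are $\ell_k$-separated. Lemma \ref{levels} with $r_k=\ell_k/2$ gives $G\geq cK$.

Next we check that the set $X$ of endpoints is $\alpha$-homogeneous. Represent a point of level $k$ by the word with $\beta_j=0$ for $j>k$. If the words of two points first differ at $j$, then the point with $\beta_j=1$ has level at least $j$. By (\ref{sep}) and the Lipschitz bound, the two points are at least $\ell_j/2$ apart.

Thus the points in a ball of radius $r'$ share all letters with $\ell_j>4r'$. The letters with $\ell_{j-1}\leq r/2$ change $f_\beta$ by at most $r/2$ in total. There are at most $2+\log_M(8r'/r)$ other letters. So these points lie within $r/2$ of at most $32(r'/r)^{\log_M2}$ graphs of $1$-Lipschitz functions. They can therefore be covered by an absolute constant times $(r'/r)^{1+\log_M2}$ balls of radius $r$. For large $K$ the exponent is less than $\alpha$.

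Finally $|X|\leq4(2M)^K$. For large $N$ we may thus take $K\geq c\log N/\log\log N$, and $(G/H)^q\geq cK$. Bounded $N$ are covered by $\Gamma\geq1$.
\end{proof}

\begin{proposition}\label{square}
If $\alpha\geq2$ and $q\geq2$ then $\Gamma(N)^q\geq c\log N$.
\end{proposition}
\begin{proof}
We use the balls of radius $r_k=2^{-k-1}$ around the centers of the $n_k=4^k$ dyadic squares of side $2^{-k}$ in $[0,1]^2$.

Let $q>2$. For $k=1,\dots,K$ send the weight $m_k=2^{-kp}$ from the center of each such square to one of its corners. Lemma \ref{levels} gives $G\geq cK$. If $\mu$ is the area measure on $[0,1]^2$, Morrey's inequality gives $R(x,y)\leq C|x-y|^{p(1-2/q)}=C|x-y|^{2-p}$. Each level contributes at most $C$ to $\sum\pi R$, so $H\leq CK^\sigma$.

Let $q=p=2$. Send the weight $4^{-K}$ from the center $x$ of each dyadic square of side $2^{-K}$ to $x+(2,0)$. Lemma \ref{levels} applies to the levels $k\leq K-3$ with $m_k=4^{-k}/16$, so $G\geq cK$ for $K\geq4$. Let $\mu$ be the probability measure on $D=[0,3]\times[0,1]$ with density proportional to $f(z)=\max(1,2^{-K}/\dist(z,X))$. Then
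$$\int_Df\,dz\leq C,\qquad\int_D|z-x|^{-2}f(z)^{-1}dz\leq CK\quad\text{for }x\in X.$$
If $\bar\phi$ is the mean of $\phi$ over $D$, then $|\phi(x)-\bar\phi|\leq C\int_D|\nabla\phi(z)|\,|z-x|^{-1}dz$ \cite[Lemma 7.16]{GT}. By the Cauchy--Schwarz inequality, $R\leq CK$ on $X\times X$. Hence $H\leq CK^{1/2}$.

In both cases $|X|\leq4^{K+1}$ and $(G/H)^q\geq cK$.
\end{proof}

Combining Lemma \ref{compare} with Propositions \ref{easy}, \ref{upper}, \ref{diamond} and \ref{square}, we obtain the answer to Problem \ref{P2}.

\begin{tcolorbox}
\begin{theorem}\label{main}
Let $d\geq2$, $0<\sigma<1$, $0<\alpha\leq d$ and $\kappa=\min(\alpha,1/(1-\sigma))$. Up to factors depending only on $d,\sigma,\alpha,C_0$,
$$\Bud(N)\ \asymp\ \Gamma(N)^{1/(1-\sigma)}\ \asymp\ \begin{cases}1,&\kappa<1,\\[1mm] \log N/\log\log N,&1<\kappa<2,\\[1mm] \log N,&\kappa\geq2.\end{cases}$$
In particular, for arbitrary sets of $N$ points in $\R^d$, the largest ratio between the mailing Gilbert cost and its convexification is of order
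$$\Big(\frac{\log N}{\log\log N}\Big)^{1-\sigma}\ \ \text{if }\sigma<\tfrac12,\qquad\qquad(\log N)^{1-\sigma}\ \ \text{if }\sigma\geq\tfrac12 .$$
\end{theorem}
\end{tcolorbox}

\begin{remark}
The value $\sigma=1/2$ is Xia's critical exponent $1-1/d$ for the plane \cite{Xia}, but here it is the threshold in every dimension. The proof explains why. A flat cube is either narrow, and then single orbits are as good as split ones, or it is at least two dimensional, and then for $q<2$ the cost of leaving a point is dominated by much smaller scales.
\end{remark}

\begin{remark}
For $\alpha=1$ we only prove $1\leq\Gamma(N)^q\leq\Bud(N)\leq C\log N/\log\log N$. We do not know the order in this borderline case.
\end{remark}

\begin{remark}
The lower bounds remain valid if $G$ is minimized over trees, as in \cite{Wol}. The networks of Section 4 may contain cycles, and we make no claim about upper bounds for trees.
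\end{remark}

\end{document}
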